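# Streaming Algorithms for Maximizing Monotone Submodular Functions under Finite-State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study streaming maximization of a monotone submodular function under a knapsack constraint with integer sizes and capacity $K$, together with a finite-state constraint: the solution must be contained in a set accepted by a $w$-state automaton that reads the stream. We show that, in the worst case over such constraints, the best ratio attainable in small space is $\Theta(1/w)$. A deterministic single-pass algorithm achieves $(1-\varepsilon)/(2w+1)$, in $K\cdot\mathrm{polylog}(K)$ space for fixed $w$ and $\varepsilon$. Conversely, for $w\ge2$ and large enough $K$, beating $1/(\lfloor w/2\rfloor+1)$ by a constant in one pass requires space polynomial in the length of the stream. The ratio remains $O(1/w)$ when both the space and the number of passes are subpolynomial.

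## 1 Introduction

Let $E$ be a finite set of items. A function $f:2^E\to\mathbb R_+$ is *monotone* if adding items never decreases it, and *submodular* if

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq E.$$

In the *streaming* setting, the items arrive in an adversarial order $e_1,\dots,e_n$. An algorithm has a value oracle for $f$ and can retain only a few items.

Huang, Kakimura and Yoshida [12] studied this setting under a knapsack constraint. Their multiple-pass algorithm introduces one further rule, that at most one "red" item may be chosen. They show that a few red items can stand in for the unknown red item of an optimal solution, at a constant loss.

That rule can be checked with one bit of memory, which suggests a general question. *If a rule can be checked with little memory, can we also optimize under it with little memory?* For a linear objective, dynamic programming does so. For a submodular objective, two partial solutions in the same state are not interchangeable, and the losses from replacing one by another can accumulate along the stream.

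To state the question formally, let $Q$ be a set of $w$ states, with an initial state $q_0$ and some accepting states. Each item $e$ arrives with a size $c(e)\in\{1,\dots,K\}$ and two relations $\mathrm{take}(e),\mathrm{skip}(e)\subseteq Q\times Q$. A set $A\subseteq E$ is *accepted* if there are states $q_1,\dots,q_n$, with $q_n$ accepting, such that $(q_{t-1},q_t)$ lies in $\mathrm{take}(e_t)$ when $e_t\in A$ and in $\mathrm{skip}(e_t)$ otherwise. We assume that some set is accepted, and consider the problem

$$\text{maximize}\quad f(S)\quad\text{subject to}\quad c(S)\le K,\quad S\text{ is contained in an accepted set}.\tag{1}$$

When the accepted sets are closed under taking subsets, the last condition says that $S$ itself is accepted. The automaton may be nondeterministic, and its transitions need not be known in advance. Examples include the following rules.

- At most one red item is chosen ($w=2$).
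- At most one of any $d$ consecutive items is chosen ($w=d$).
- The stream is a concatenation of documents, and at most $d$ of them are used ($w=2d+1$).
- The items are edges of a network on $w$ vertices, and the chosen ones lie, in arrival order, on one walk from a given vertex.

Already for $d=1$, the third rule is not a $p$-system for any bounded $p$, since its maximal sets can have arbitrarily different sizes. Thus the algorithms for matroids and $p$-systems do not give a constant ratio for (1).

Our first result is that every fixed automaton admits a constant ratio in nearly linear space. Space is counted in items and numbers.

**Theorem 1.1.** *For every $w\ge1$ and $\varepsilon\in(0,1/2]$, problem (1) has a deterministic single-pass algorithm with approximation ratio $(1-\varepsilon)/(2w+1)$. Its space, and its time and number of oracle calls per item, are at most*

$$K\cdot\big(w\log_2(2K)/\varepsilon\big)^{O(w^2/\varepsilon)}.$$

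Our second result is that this ratio is optimal within a factor of $4$, and that further passes do not change its order.

**Theorem 1.2.** *Let $w\ge2$, $H=\lfloor w/2\rfloor$ and $\varepsilon>0$. There are constants $K_0$ and $\gamma>0$, depending only on $w$ and $\varepsilon$, such that the following hold for problem (1), for every $K\ge K_0$ and infinitely many $n$.*

1. *A randomized single-pass algorithm with at most $n^\gamma$ bits of memory has expected ratio at most $\frac1{H+1}+\varepsilon$.*
2. *A randomized $p$-pass algorithm with $M$ bits of memory, where $pM\le n^\gamma$, has expected ratio at most $\frac4{H+4}+\varepsilon$.*

*Both statements hold for unit sizes, a weighted coverage function known in advance, and a fixed deterministic automaton whose accepted sets are closed under taking subsets. Running time is unrestricted.*

We do not determine the exact constant, or whether the exponential dependence of the space on $w$ is necessary.

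**Our Technique** The runs of the automaton are paths in a layered graph of width $w$. We reduce the width by one at a time. Losing a constant factor in each reduction would give the ratio $2^{-O(w)}$, so the main task is to make the losses add.

We cut the stream into *windows*. Inside a window, some surviving state reaches only part of the graph. This splits every path into two pieces, each in a graph of smaller width. The split can occur at any time, but we arrange that it occurs on one fixed path. An earlier arrival on that path can replace a later arrival of about the same value, so few back-up solutions are needed (Section 3).

A window ends when every surviving state reaches every reachable state. By selecting nothing in such a window, we can move the best partial solution to all reachable states at once. We give up one window in every $m$ for this purpose, and keep all alternatives in between (Section 4). The reciprocal of the ratio then grows by about $2$ per state.

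For the lower bounds, we nest the choice of one red item. A group offers many alternatives, each of which is itself a hard instance. Each level of nesting costs the automaton only two states, however many alternatives there are (Sections 5 and 6).

**Related Work** For a cardinality constraint, Badanidiyuru *et al.* [1] obtained $1/2-\varepsilon$ in one pass, and Feldman *et al.* [6] proved this optimal. For a knapsack constraint, the ratio $4/11-\varepsilon$ of [12] was improved to $2/5-\varepsilon$ [11], and then to $1/2-\varepsilon$ by Hajiaghayi, Mittal and Monemizadeh [9]. Theorem 1.1 does not improve that special case. Matroids, matchoids and $p$-systems are treated in [3, 4, 8, 9].

Offline, maximizing a submodular function over paths is known as submodular orienteering. Chekuri and Pál [5] gave a logarithmic approximation in quasi-polynomial time. Polynomial-time algorithms appear in [15, 16], and a polynomial-time logarithmic approximation in [7]. These algorithms have access to the whole graph, and their losses grow with the size of the instance or of the solution. We know of no earlier streaming algorithm with a constant ratio for every fixed automaton.

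We use several existing ideas. Marginal-ratio thresholds and dynamic guessing of the optimal value come from [1, 12], and back-up solutions from [12]. The additive accounting resembles that of [5]. Giving up every $m$-th window is the shifting technique [2], and cutting a word by its transition relations is in the spirit of factorization forests [17]. One level of our single-pass lower bound adapts the coverage function of [6]. Recursive amplification of a coverage gap appears in [10], nested hidden choices in [9], and set disjointness is applied to streaming coverage in [13].

**Notation** We assume $f(\emptyset)=0$, which loses no generality. We write $S+e$ for $S\cup\{e\}$ and $f(T\mid X)$ for $f(X\cup T)-f(X)$. An optimal solution of (1) is denoted by $\mathrm{OPT}$.

Define a graph with layers $V_t=\{t\}\times Q$ for $0\le t\le n$. It has one edge from $(t-1,q)$ to $(t,q')$ whenever $(q,q')\in\mathrm{take}(e_t)\cup\mathrm{skip}(e_t)$. This edge *carries* $e_t$ if $(q,q')\in\mathrm{take}(e_t)$. A path *supports* $S$ if each item of $S$ is carried by one of its edges. Thus $S$ is contained in an accepted set exactly when it is supported by a path from $(0,q_0)$ to an accepting node of $V_n$.

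## 2 Thresholding Algorithm for a Single Path

Until Section 4.3, we fix a guess $v>0$ of the optimal value and a threshold $\rho\in(0,v]$. We work with the monotone submodular function $g=\min\{f,v\}$. The *surplus* of a set $O$ over a set $X$ is

$$\Delta(O\mid X)=g(O\mid X)-\rho\,c(O).$$

We use the following properties (see Appendix A.1 for the proof).

**Proposition 2.1.** *The following hold.*

1. $\Delta(O\mid X\cup T)\le\Delta(O\mid X)\le g(T\mid X)+\Delta(O\mid X\cup T)$.
2. *If $O_1,\dots,O_m$ partition $O$, then $\Delta(O\mid X)\le\sum_i\Delta(O_i\mid X)$.*
3. *If $O_1,\dots,O_m$ partition $O$, then $(m-1)\Delta(O\mid X)\le\sum_i\Delta(O\setminus O_i\mid X)$.*

A set $T$ is *dense over* $X$ if every $e\in T$ satisfies $g(e\mid X\cup T_{<e})\ge\rho c(e)$, where $T_{<e}$ consists of the items of $T$ that arrive before $e$. In that case,

$$\rho\,c(T)\le g(T\mid X)\le v.\tag{2}$$

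If $T$ is dense over $X$, and a set $Z$ of later items is dense over $X\cup T$, then $T\cup Z$ is dense over $X$.

Our recursion uses the following data structure.

**Definition 2.2.** An *$(r,\alpha)$-solver* is started with a *source* $s\in V_{t_0}$ and a set $X$, called its *context*. Put $U_{t_0}=\{s\}$. When $e_t$ arrives, for $t>t_0$, the solver may first be *queried* at any nodes $u\in V_t$, which does not change its state. It is then *advanced* with a set $U_t\subseteq V_t$ of at most $r$ nodes.

A path ending in $V_t$ is *allowed* if its node in each layer $\tau<t$ belongs to $U_\tau$. If there is no allowed $s$–$u$ path, the query at $u$ has no answer. Otherwise its answer is a set $T$, dense over $X$ and supported by an allowed $s$–$u$ path, such that

$$\Delta(O\mid X)\le\alpha\,g(T\mid X)\tag{3}$$

for every set $O$ supported by an allowed $s$–$u$ path.

Note that the queried node need not belong to $U_t$.

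**Lemma 2.3.** *There is a $(1,1)$-solver.*

*Proof.* For $r=1$, there is at most one allowed $s$–$u$ path. We follow the nodes of the sets $U_t$, maintaining a set $S$ that is initially empty. On an edge that carries $e$, we add $e$ to $S$ if $g(e\mid X\cup S)\ge\rho c(e)$. A query applies the same rule to the last edge, without changing $S$.

The answer $T$ is dense over $X$, and every item $e$ carried by the path has $g(e\mid X\cup T)\le\rho c(e)$. Hence $\Delta(O\mid X\cup T)\le0$, and Proposition 2.1 (1) gives (3). □

## 3 Branching Algorithm within a Window

In this section and Section 4.1, we build a solver of width $r\ge2$ from $(r-1,\alpha)$-solvers, which we call *subsolvers*. Fix an integer $m\ge2$, and put

$$\delta=\frac1{m-1},\qquad\alpha'=(1+\delta)\alpha.$$

On receiving $U_t$, we delete from it all nodes with no edge from $U_{t-1}$. This does not change the allowed paths from $s$. If $U_t$ becomes empty, no later query has an answer. We may therefore assume that each $U_t$ is nonempty and that each of its nodes has a predecessor in $U_{t-1}$.

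### 3.1 Cutting the Stream into Windows

The first window starts at layer $t_0$. Suppose that the current window starts at layer $a$. For $z\in U_a$ and $t\ge a$, let $R_t(z)$ be the set of nodes of $U_t$ that $z$ reaches by an allowed path. We call $z$ *narrow at $t$* if

$$1\le|R_\tau(z)|\le r-1\qquad\text{for all }\tau\text{ with }a\le\tau\le t.$$

Every node of $U_a$ is narrow at $a$. The window *ends* at the first layer $b$ at which no node is narrow, and the next window starts there. The items $e_{a+1},\dots,e_b$, and the queries made when they arrive, belong to this window. In particular, when a query is made at layer $t$, some node is narrow at $t-1$.

**Lemma 3.1.** *If a window starts at $a$ and ends at $b$, then each $z\in U_a$ satisfies $R_b(z)=\emptyset$ or $R_b(z)=U_b$.*

*Proof.* Suppose that $R_b(z)\ne\emptyset$. Then $R_\tau(z)$ is nonempty throughout the window. Since $z$ is not narrow at $b$, we have $|R_\tau(z)|=r$ for some $\tau\le b$, and so $R_\tau(z)=U_\tau$. Every node of $U_b$ is reachable from $U_\tau$, and hence from $z$. □

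### 3.2 Branching along a Track

The procedure Branching is started at the beginning of a window, with a node $x\in U_a$ and a context $Y$. For a set $T$ that is dense over $Y$, define its *level* to be $-1$ if $T=\emptyset$, and $\lfloor\log_{1+\delta}(g(T\mid Y)/\rho)\rfloor$ otherwise. By (2), there are at most

$$\Lambda=2+\lfloor\log_{1+\delta}(v/\rho)\rfloor$$

levels. Sets $T,T'$ of the same level satisfy $g(T'\mid Y)\le(1+\delta)g(T\mid Y)$.

The procedure keeps one *track* for each pair $(z,y)$ such that $z$ is narrow at the current layer $t$ and $y\in R_t(z)$. A track contains a *main* subsolver and at most one *back-up* per level. A back-up is a set together with a subsolver that extends it. The details are in Algorithm 1.

**Algorithm 1**

```
procedure Branching(x, Y)
  for each z ∈ U_a do
    create track (z,z), with no back-ups and with a main subsolver
    having source x and context Y.

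  upon a query at u ∈ V_t:
    take any one track and return the list consisting of
      the answer of its main subsolver at u, if there is one, and
      T ∪ Z for each back-up (T,D) such that D has an answer Z at u.

  upon advancing with U_t:
    for each z narrow at t and each y ∈ R_t(z) do
      choose y' ∈ R_{t-1}(z) with an edge to y.
      let the new track (z,y) be a copy of the old track (z,y'); in it:
        query the main subsolver at y, and call the answer T.
        advance the main subsolver with U_t \ {y}.
        advance the subsolver of each back-up with R_t(z).
        if T exists and no back-up has the level of T then
          add a back-up (T,D), where D has source y and context Y ∪ T.
    discard the old tracks.
```

Both $U_t\setminus\{y\}$ and $R_t(z)$ have at most $r-1$ nodes, so the subsolvers are used correctly.

**Lemma 3.2.** *A query at $u$ returns at most $\Lambda+1$ sets, each dense over $Y$ and supported by an allowed $x$–$u$ path. For every set $O$ supported by an allowed $x$–$u$ path, some returned set $T$ satisfies*

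$$\Delta(O\mid Y\cup T)\le\alpha' g(T\mid Y).\tag{4}$$

*Proof.* The first statement follows by concatenating paths and dense sets.

For the second, let $u\in V_t$, and let $P$ be an allowed $x$–$u$ path supporting $O$. The track used by the query descends from a chain of tracks $(z,y_a),\dots,(z,y_{t-1})$. The nodes $y_a=z,y_{a+1},\dots,y_{t-1}$ form a path $B$, with $y_\tau\in R_\tau(z)$.

If $P$ avoids $y_{a+1},\dots,y_{t-1}$, then it is allowed for the main subsolver. The answer of that subsolver satisfies (4), by (3) and Proposition 2.1 (1).

Otherwise, let $y_\tau$ be the first of these nodes on $P$. Let $O_1$ consist of the items of $O$ that arrive up to time $\tau$, and let $O_2=O\setminus O_1$. The part of $P$ up to $y_\tau$ is allowed for the main subsolver. Its answer $T'$ at $y_\tau$ therefore satisfies $\Delta(O_1\mid Y)\le\alpha g(T'\mid Y)$. From then on, the track has a back-up $(T_1,D)$ with the level of $T'$, created at some layer $\sigma\le\tau$. Thus

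$$\Delta(O_1\mid Y)\le\alpha'g(T_1\mid Y).$$

Now follow $B$ from $y_\sigma$ to $y_\tau$, and then follow $P$ to $u$. This path supports $O_2$. All its nodes before $u$ are reachable from $z$ and lie in the sets $U_j$, so it is allowed for $D$. Hence the answer $Z$ of $D$ satisfies

$$\Delta(O_2\mid Y\cup T_1)\le\alpha\,g(Z\mid Y\cup T_1).$$

For $T=T_1\cup Z$, Proposition 2.1 gives

$$\Delta(O\mid Y\cup T)\le\Delta(O_1\mid Y)+\Delta(O_2\mid Y\cup T_1)\le\alpha'g(T\mid Y).\qquad\square$$

Inequality (4) bounds the surplus that remains after $T$ is chosen. Inequalities of this form can be added over consecutive windows without loss.

## 4 Single-Pass $(1-\varepsilon)/(2w+1)$-Approximation Algorithm

### 4.1 Joining the Windows

For each $i\in\{0,\dots,m-1\}$, we run the procedure Shifted$(i)$ of Algorithm 2. It treats the windows whose index is congruent to $i$ modulo $m$ as *bridges*, in which it selects nothing. At the start $a$ of each window, it holds a list $\mathcal L$ of *entries* $(x,S)$ with $x\in U_a$.

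**Algorithm 2**

```
procedure Shifted(i)                      ▷ source s, context X
  L := {(s, ∅)}.
  for each window do
    if the window is not a bridge then
      for each (x,S) ∈ L, run Branching(x, X ∪ S).
      The candidates at u are the sets S ∪ T, where (x,S) ∈ L
        and its run of Branching returns T at u.
      when the window ends at b:
        L := {(u,C) : u ∈ U_b and C is a candidate at u}.
    else
      The candidates at u are the sets S, where (x,S) ∈ L
        and there is an allowed x–u path.
      when the window ends at b:
        S* := a candidate at a node of U_b maximizing g(S* | X).
        L := {(u,S*) : u ∈ U_b}.
```

The candidates at all nodes of $V_t$ are computed before advancing. In a bridge, they are found from the sets $R_{t-1}(x)$. The solver answers a query at $u$ with the candidate $T$ at $u$ that maximizes $g(T\mid X)$ over all $m$ procedures.

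**Lemma 4.1.** *Every candidate at $u$ is dense over $X$ and supported by an allowed $s$–$u$ path.*

*Proof.* We use induction over the windows, with the same assertion for the entries. By Lemma 3.2, only the end of a bridge needs an argument. There, $S^*$ comes from an entry $(x,S^*)$ with $R_b(x)\ne\emptyset$. By Lemma 3.1, its supporting path extends to every node of $U_b$. □

**Lemma 4.2.** *The construction is an $\big(r,(1+\delta)(\alpha'+2)\big)$-solver.*

*Proof.* Let $P$ be an allowed path from $s$ to $u\in V_t$, with node $P_\tau$ in layer $\tau$, and let $P$ support $O$. Fix $i$. Let $b_1<\dots<b_k$ be the layers before $t$ at which bridges end, and let $S_1,\dots,S_k$ be the sets chosen there. Put $b_0=t_0$, $S_0=\emptyset$ and $b_{k+1}=t$. Every candidate at a layer in $(b_{j-1},b_j]$ contains $S_{j-1}$.

For $b_{j-1}<\tau\le b_j$, let $O_{j,\tau}$ consist of the items of $O$ that arrive in $(b_{j-1},\tau]$ outside the bridges. We claim that some candidate $C$ at $P_\tau$ satisfies

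$$\Delta(O_{j,\tau}\mid X\cup C)\le\alpha'g(C\mid X\cup S_{j-1}).\tag{5}$$

We prove this by induction over the windows after $b_{j-1}$. Initially, the entry $(P_{b_{j-1}},S_{j-1})$ satisfies (5), with $O_{j,b_{j-1}}=\emptyset$. Suppose that an entry $(P_a,C)$ satisfies (5) at the start $a$ of a window, and let $\tau\le b_j$ be a later layer of that window.

If the window is a bridge, then $C$ is a candidate at $P_\tau$ and $O_{j,\tau}=O_{j,a}$. Otherwise, apply Lemma 3.2 to $O_{j,\tau}\setminus O_{j,a}$ with context $X\cup C$, obtaining a set $T$. Adding (4) to (5) and using Proposition 2.1, we get

$$\Delta(O_{j,\tau}\mid X\cup C\cup T)\le\alpha'g(C\mid X\cup S_{j-1})+\alpha'g(T\mid X\cup C)=\alpha'g(C\cup T\mid X\cup S_{j-1}).$$

If this window ends at $\tau<t$, then $P_\tau\in U_\tau$, and $(P_\tau,C\cup T)$ becomes an entry. This proves the claim.

In particular, $u$ has a candidate in Shifted$(i)$. Let $S_{k+1}$ be the best one, so that $S_0\subseteq\dots\subseteq S_{k+1}$. Write $O_j=O_{j,b_j}$, and take $C$ from (5) with $\tau=b_j$. The choice of $S_j$ implies $g(X\cup C)\le g(X\cup S_j)$. Hence, by Proposition 2.1 (1),

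$$\Delta(O_j\mid X\cup S_{j-1})\le(\alpha'+1)\,g(C\mid X\cup S_{j-1})\le(\alpha'+1)\,g(S_j\mid X\cup S_{j-1}).$$

Let $O^{(i)}$ be the set of items of $O$ in the bridges of Shifted$(i)$. The sets $O_j$ partition $O\setminus O^{(i)}$, and so

$$\Delta(O\setminus O^{(i)}\mid X)\le g(S_{k+1}\mid X)+\sum_{j=1}^{k+1}\Delta(O_j\mid X\cup S_{j-1})\le(\alpha'+2)\,g(S_{k+1}\mid X).$$

Finally, $O^{(0)},\dots,O^{(m-1)}$ partition $O$. Summing over $i$ and using Proposition 2.1 (3), we find that the answer $T$ satisfies

$$(m-1)\Delta(O\mid X)\le m(\alpha'+2)\,g(T\mid X).$$

Since $m/(m-1)=1+\delta$, the lemma follows from this and Lemma 4.1. □

**Corollary 4.3.** *For each $r\ge1$, there is an $\big(r,(1+\delta)^{2r-2}(2r-1)\big)$-solver.*

*Proof.* Start from Lemma 2.3 and apply Lemma 4.2 repeatedly, using $(1+\delta)(\alpha'+2)\le(1+\delta)^2(\alpha+2)$. □

### 4.2 Algorithm with Approximate Optimal Value

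We now set

$$\alpha=(1+\delta)^{2w-2}(2w-1),\qquad\rho=\frac{2v}{(\alpha+2)K}.$$

We run a $(w,\alpha)$-solver with empty context, always advancing it with the whole layer. Its answer $T$ may exceed the capacity, so we define a subset $\mathsf{Fit}(T)$. If $c(T)\le K$, it is $T$. Otherwise, take the shortest prefix $T'+e$ of $T$, in arrival order, whose size exceeds $K$, and let $\mathsf{Fit}(T)$ be the better of $T'$ and $\{e\}$.

**Lemma 4.4.** *Suppose that a path from the source to $u$ supports a set $O$ with $f(O)\ge v$ and $c(O)\le K$. If $T$ is the answer at $u$, then $\mathsf{Fit}(T)$ has size at most $K$ and value at least $v/(\alpha+2)$.*

*Proof.* We have $\alpha g(T)\ge\Delta(O\mid\emptyset)\ge v-\rho K=\alpha v/(\alpha+2)$, which settles the case $c(T)\le K$. Otherwise, the prefix $T'+e$ is dense over $\emptyset$. Hence $f(T')+f(e)\ge g(T'+e)\ge\rho K=2v/(\alpha+2)$, and both $T'$ and $\{e\}$ have size at most $K$. □

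### 4.3 Dynamic Updates

It remains to find $v$. The best singleton is not a reliable guide here, because it may belong to no accepted set. We therefore keep one singleton per state.

For each node $u$ of the current layer that is reachable from $(0,q_0)$, let $\mu(u)$ be the largest value $f(e)$ of an item carried by a path from $(0,q_0)$ to $u$, or $0$ if there is none. We maintain $\mu(u)$ and an item attaining it, layer by layer. A guess $v\in\{(1+\delta)^j:j\in\mathbb Z\}$ is *live at $t$* if some reachable $u\in V_t$ satisfies

$$\delta v/K\le\mu(u)\le v.$$

When $e_t$ arrives, we first compute $\mu$ on $V_t$. For each guess that is live at $t$ but not at $t-1$, we start a solver at each reachable node of $V_{t-1}$. We delete the solvers of guesses that are not live at $t$. We then query each remaining solver at all nodes of $V_t$, and advance it.

At the end, we output the best of the empty set, the singletons stored at accepting nodes, and the sets $\mathsf{Fit}(T)$ for answers $T$ at accepting nodes. All of these are feasible.

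*Proof of Theorem 1.1.* Take $\delta=1/\lceil2w/\varepsilon\rceil$. We may assume that $f(\mathrm{OPT})>0$. Let $P$ be an accepting path that supports $\mathrm{OPT}$, and choose the guess $v$ with

$$(1+\delta)v\le f(\mathrm{OPT})<(1+\delta)^2v.$$

We show that the output has value at least $v/(\alpha+2)$. If $\mu(P_n)>v$, the stored singleton suffices.

Otherwise, let $t\ge1$ be the first layer with $\mu(P_t)\ge\delta v/K$. It exists because some item of $\mathrm{OPT}$ has value at least $f(\mathrm{OPT})/K$. Since $\mu$ is nondecreasing along $P$, the guess $v$ is live from $t$ to $n$. One of its final solvers was thus started at $P_{t_0}$, for some $t_0<t$.

The items of $\mathrm{OPT}$ that arrive up to $t_0$ have total value at most $K\mu(P_{t_0})<\delta v$. The remaining items therefore have value at least $v$, and Lemma 4.4 applies to them. Finally,

$$\frac v{\alpha+2}\ge\frac{f(\mathrm{OPT})}{(1+\delta)^{2w}(2w+1)}\ge\frac{1-\varepsilon}{2w+1}f(\mathrm{OPT}).$$

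The space and time bounds are proved in Appendix A.2. □

## 5 Lower Bound for Single-Pass Algorithms

An item in our hard instances consists of its position and a label of $O(\log n)$ bits. The algorithm may evaluate $f$ freely on all possible items. It only has to output the positions of its solution, as a function of its final memory and its random bits. An infeasible output counts as the empty set.

We give a distribution on instances that is hard for every deterministic algorithm. By averaging, every randomized algorithm then has a hard instance.

### 5.1 Nested Choices

Fix positive integers $\ell,D_1,\dots,D_H$. A *block of height $0$* is one item. A *block of height $h\ge1$* is a concatenation of $\ell$ *groups of height $h$*. Each such group is a concatenation of $D_h$ blocks of height $h-1$, called its *children*. The stream is a block of height $H$.

A set is *admissible* if it meets at most one child of each group. All sizes are $1$ and $K\ge\ell^H$, so every admissible set satisfies the knapsack constraint.

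**Lemma 5.1.** *A deterministic automaton with $2H$ states, over an alphabet of $2H$ letters, accepts exactly the admissible sets.*

*Proof.* The blocks and groups form a tree. Each item has $2H$ proper ancestors, with blocks at depths $1,3,\dots$ and groups at depths $2,4,\dots$. A set is admissible exactly when any two consecutive members have their lowest common ancestor at odd depth.

Let the letter $d_t$ of $e_t$ be the depth of the lowest common ancestor of $e_t$ and $e_{t+1}$, with $d_n=1$. The state $q$ is the corresponding depth for the arriving item and the last selected item, or $1$ if nothing has been selected. Skipping $e_t$ leads to $\min\{q,d_t\}$. Taking it is permitted when $q$ is odd, and leads to $d_t$. All states accept. □

The number of groups of height $h$ is $N_h=\ell\prod_{h'>h}(\ell D_{h'})$. We choose $D_H,D_{H-1},\dots,D_1$ in this order, so that $D_h$ may depend on $N_h$.

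### 5.2 The Hard Distribution

Each block receives a *label*, which is a tuple of words. The whole stream has the empty label. Consider a block of height $h\ge1$ with label $\lambda$. For its $j$-th group, draw a permutation $\pi_j$ of $\{1,\dots,D_h\}$ and a *key* $\kappa_j\in\{1,\dots,D_h\}$. All these choices are uniform and independent. The $i$-th child of the group receives the label

$$\big(\lambda,\ \kappa_1\cdots\kappa_{j-1}\pi_j(i)\big).$$

This child is *special* if $\pi_j(i)=\kappa_j$. Thus nothing identifies the special child until its group has passed.

Put $\theta=\ell^{-1/2}$. To define $f$, toss an independent coin for every possible nonempty label $(\lambda,\sigma)$. The coin shows heads with probability $\theta$ if the word $\sigma$ is shorter than $\ell$, and with probability $1$ if it has length $\ell$.

The label $(\lambda,\sigma)$ is *open* if its coin shows heads and the coin of $(\lambda,\sigma')$ shows tails for every nonempty proper prefix $\sigma'$ of $\sigma$. An item with label $(\sigma_1,\dots,\sigma_H)$ is *hit* if all the labels $(\sigma_1,\dots,\sigma_i)$, for $1\le i\le H$, are open. Let

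$$f(S)=\Pr[\text{some item of }S\text{ is hit}].\tag{6}$$

This is a weighted coverage function on the outcomes of the coins. It does not depend on the permutations or the keys.

Exactly one of the $\ell$ special children in each block has an open label. Hence the admissible set that always uses special children has value $1$, and $f(\mathrm{OPT})=1$.

For $\beta\in[0,1]$, define $\varphi(\beta)=G_1$, where

$$G_\ell=\beta,\qquad G_j=\theta\beta+(1-\theta\beta)(1-\theta)G_{j+1}\quad(j<\ell).\tag{7}$$

Put $\beta_0=1$ and $\beta_h=\varphi(\beta_{h-1})$.

**Lemma 5.2.** *An admissible set $S$ that meets no special child has $f(S)\le\beta_H$. Moreover, $\beta_H\to1/(H+1)$ as $\ell\to\infty$.*

*Proof.* For a block with label $\lambda$, let $A(\lambda)$ be the event that some item of $S$ in the block has all its labels strictly below $\lambda$ open. This event depends only on coins of labels that strictly extend $\lambda$. We show by induction that $\Pr[A(\lambda)]\le\beta_h$ at height $h$. The case $h=0$ is immediate.

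If $S$ meets group $j$ of the block, let $(\lambda,\sigma_j)$ be the label of the child it meets. Let $F_j$ be the event that the coin of this label shows heads and $A(\lambda,\sigma_j)$ occurs. If $S$ misses the group, let $F_j$ be empty. Let $E_j$ be the event that the coin of $(\lambda,\kappa_1\cdots\kappa_j)$ shows tails. Then

$$A(\lambda)=\bigcup_{j=1}^{\ell}\big(E_1\cap\dots\cap E_{j-1}\cap F_j\big).$$

The word $\sigma_j$ has length $j$ and differs from $\kappa_1\cdots\kappa_j$. So all the events $E_j$ and $F_j$ use disjoint sets of coins, and are independent. By induction, $\Pr[F_j]\le\theta\beta_{h-1}$ for $j<\ell$, and $\Pr[F_\ell]\le\beta_{h-1}$. Evaluating the union from the last group backwards, as in (7), gives $\Pr[A(\lambda)]\le\varphi(\beta_{h-1})$.

The map $G_{j+1}\mapsto G_j$ has slope at most $1-\theta$ and fixed point $\beta/(1+(1-\theta)\beta)$. Thus $\varphi(\beta)$ is within $(1-\theta)^{\ell-1}$ of this point, and tends to $\beta/(1+\beta)$ uniformly on $[0,1]$. Iterating the limit map $H$ times from $1$ gives $1/(H+1)$. □

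**Lemma 5.3.** *For a single-pass algorithm with $M$ bits of memory, the output meets the special child of a given group of height $h$ with probability at most $(M+2)/D_h$.*

*Proof.* Write $D=D_h$, and fix all random choices except the permutation $\pi$ and the key $\kappa$ of this group. The stream before the group is then fixed. The group depends only on $\pi$, and the stream after it depends only on $\kappa$.

Each of the $2^M$ memory states at the end of the group therefore defines a partial function $\psi$, which maps $\kappa$ to the index of the child met by the output. The output meets the special child exactly when $\pi(\psi(\kappa))=\kappa$.

For a fixed $\psi$, the probability over $\pi$ that this equation holds for at least $a$ keys is at most $\binom Da\frac{(D-a)!}{D!}=\frac1{a!}\le2^{1-a}$. By a union bound over the states, the expected number of such keys for the state actually reached is at most

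$$\sum_{a\ge1}\min\{1,2^{M+1-a}\}=M+2.$$

Since $\kappa$ is uniform and independent of $\pi$, the lemma follows. □

*Proof of Theorem 1.2 (1).* Choose $\ell$ with $\beta_H\le1/(H+1)+\varepsilon/2$. For any integer $M\ge2$, set $D_h=\lceil2H(M+2)N_h/\varepsilon\rceil$. By Lemma 5.3, an algorithm with $M$ bits meets some special child with probability at most $\varepsilon/2$. By Lemma 5.2, its expected value is at most $1/(H+1)+\varepsilon$.

The length of the stream satisfies $M\le n\le M^C$, where $C$ depends only on $H$ and $\varepsilon$. Taking $\gamma\le1/C$ gives $n^\gamma\le M$, as required. □

## 6 Lower Bound for Multiple-Pass Algorithms

A second pass would know the keys revealed in Section 5, so we hide them differently. We use the following result of Razborov [14]. Suppose that Alice and Bob hold $D$-element subsets of $\{1,\dots,4D\}$ with at most one common element. Deciding whether the sets intersect, with error at most $1/3$, requires $\Omega(D)$ bits of communication, even with public randomness.

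Take the constraint of Section 5.1 with $\ell=2$. For each block of height $h\ge1$, independently draw a uniform pair $(A_1,A_2)$ of $D_h$-element subsets of $\{1,\dots,4D_h\}$ with exactly one common element. If the block has label $\lambda$, the children of its $j$-th group receive the labels $(\lambda,(j,\kappa))$, for $\kappa\in A_j$ in increasing order. The two children with the common key are *special*.

For each possible pair $(\lambda,\kappa)$, toss an independent fair coin with outcomes $1$ and $2$. The label $(\lambda,(j,\kappa))$ is *open* if this coin shows $j$. Define $f$ by (6). Again exactly one special child in each block is open, so $f(\mathrm{OPT})=1$.

**Lemma 6.1.** *An admissible set $S$ that meets no special child of a second group has $f(S)\le4/(H+4)$.*

*Proof.* In each block, $S$ meets at most two children, and their keys differ. Their contributions to the event $A(\lambda)$ of Lemma 5.2 therefore use disjoint sets of coins. By induction, $\Pr[A(\lambda)]\le\beta_h$ at height $h$, where now

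$$\beta_0=1,\qquad\beta_h=1-(1-\beta_{h-1}/2)^2=\beta_{h-1}(1-\beta_{h-1}/4).$$

Hence $1/\beta_h\ge1/\beta_{h-1}+1/4$, and $\beta_H\le4/(H+4)$. □

**Lemma 6.2.** *For a $p$-pass algorithm with $M$ bits of memory, the output meets the special child of a given second group of height $h$ with probability $O((pM+\log D_h)/D_h)$.*

*Proof.* Let this probability be $\eta>0$, and write $D=D_h$. Given an instance of the communication problem, Alice and Bob apply a public random permutation to their sets. They use the results as $A_1$ and $A_2$ in the block containing the given group, and make all other choices publicly. If their sets intersect, the stream has exactly our distribution.

Alice can generate the stream up to the end of the first group of this block, and Bob can generate the rest. They simulate the algorithm with $O(pM)$ bits. If the output meets a child of the second group, Bob sends its key, and Alice checks whether it belongs to $A_1$.

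This never reports an intersection of disjoint sets, and it finds an existing intersection with probability $\eta$. After $\lceil2/\eta\rceil$ independent repetitions, the error is at most $e^{-2}<1/3$. Thus $(pM+\log D)/\eta=\Omega(D)$. □

*Proof of Theorem 1.2 (2).* For an integer $L\ge2$, set $D_h=(C_0LN_h)^2$, where the integer $C_0$ is sufficiently large in terms of $H$ and $\varepsilon$. Suppose that $pM\le L$. By Lemma 6.2 and a union bound, the output meets a special child of a second group with probability at most $\varepsilon$. By Lemma 6.1, its expected value is at most $4/(H+4)+\varepsilon$.

As before, $L\le n\le L^C$ for a constant $C$ depending only on $H$ and $\varepsilon$, and it suffices to take $\gamma\le1/C$. □

## A Omitted Proofs in Sections 2 and 4

### A.1 Proof of Proposition 2.1

Monotonicity and submodularity give

$$g(O\mid X\cup T)\le g(O\mid X)\le g(O\cup T\mid X)=g(T\mid X)+g(O\mid X\cup T),$$

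which proves (1). Part (2) holds because $g(\cdot\mid X)$ is subadditive and $c$ is additive. For (3), submodularity gives

$$\sum_i\big(g(O\mid X)-g(O\setminus O_i\mid X)\big)\le\sum_i g(O_i\mid X\cup O_1\cup\dots\cup O_{i-1})=g(O\mid X).$$

Together with $\sum_ic(O\setminus O_i)=(m-1)c(O)$, this proves (3). □

### A.2 Space and Time in Theorem 1.1

We have $m=O(w/\varepsilon)$ and $\alpha=O(w)$. Hence $v/\rho=O(wK)$ and $\Lambda=O((w/\varepsilon)\log(2wK))$. Every stored set is dense over its context, and every context is dense over $\emptyset$. By (2), each has $O(wK)$ items.

The list $\mathcal L$ has at most $w$ entries initially and after each bridge. Each of the at most $m-1$ windows before the next bridge multiplies its length by at most $w(\Lambda+1)$. Each entry has at most $2w^2$ tracks, counting old and new ones, and each track has at most $\Lambda+1$ subsolvers. A solver therefore holds at most $N=(w\Lambda)^{O(m)}$ subsolvers and sets. It also stores the current sets $R_t(z)$, which nodes are narrow, and the window index modulo $m$.

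The recursion has depth $w$, so a top-level solver uses $N^{O(w)}K$ space. An operation on a solver makes $O(wN)$ operations on subsolvers, including copying, and does $K\cdot\mathrm{poly}(N)$ further work. Thus its time and its number of oracle calls are also $N^{O(w)}K$.

Finally, at most $w(1+\log_{1+\delta}(K/\delta))$ guesses are live at any time, and each has at most $w$ top-level solvers. Multiplying these bounds gives $K\cdot(w\log_2(2K)/\varepsilon)^{O(w^2/\varepsilon)}$. □
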